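\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,enumitem}
\usepackage[margin=1in]{geometry}
\setlist[enumerate,1]{label=(\roman*)}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

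\title{How Much Gossip Is Enough: The Communication Threshold of Decentralized Consensus-Based Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized Consensus-Based Optimization (CBO) couples $N$ swarms through tracking variables, which are mixed over all links of a network at every iteration. We ask how many links are needed if the active links are drawn at random, independently over time. For drift parameter $\lambda$ and contracting local swarms, the answer is $\lambda(N-1)/(2-\lambda)$ links per iteration, on every connected network. At or below this mean number, no choice of symmetric weights, activation probabilities or correlations between links gives mean-square consensus, whatever the objective. Above it, a suitable choice does. The proof rests on a variational criterion that is necessary and sufficient for arbitrary i.i.d.\ symmetric mixing matrices, and on an exact energy identity. For pairwise gossip, consensus holds as soon as every link has effective resistance below $(1+\lambda)(2-\lambda)/(2\lambda)$. With uniform sampling, all trees and all edge-transitive graphs, from the ring to the complete graph, have exactly the same threshold. Finally, we show that the instability is not an artefact of second moments: if each node averages with a partner with probability at most $p$ per iteration, the swarm diverges with positive probability for all $\lambda$ outside a set of measure at most $44p$.
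\end{abstract}

\section{Introduction}

In consensus-based optimization (CBO), a swarm searches for a global minimizer using function values alone. The agents perform random moves and are attracted to a mean of their positions that favours low objective values. The method is due to Pinnau, Totzeck, Tse and Martin~\cite{pinnau}. Its mean-field theory was developed in~\cite{carrillo,fkr}, and a discrete version with random batches was studied in~\cite{ko}. Bellavia, Fornasier, Malaspina and Roith~\cite{bfmr} recently gave a version without a central coordinator. Each of $N$ nodes runs its own swarm, which drifts with strength $\lambda$ towards a tracking variable. These variables follow the average of the local consensus points by dynamic average consensus~\cite{zhu}. For a fixed mixing matrix, it is proved in~\cite{bfmr} that contraction of the local swarms implies global consensus, for every $\lambda\in(0,1)$ and every connected network.

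That result uses every link at every iteration. The experiments of~\cite{bfmr} suggest that the topology matters little, and that communication can be thinned out up to a point where performance deteriorates abruptly. Asynchronous communication is left outside the analysis. This leads to a quantitative question: \emph{if links are activated at random, what is the smallest mean number of active links per iteration that keeps the swarms together, and how does it depend on the network?} For plain gossip averaging there is no such number, since any positive activation rates will do~\cite{boyd}. Tracking, however, is a second-order dynamics. Its disagreement modes oscillate, as in the ``consensus ballet'' of~\cite{bfmr}, and fluctuations of the links feed these oscillations. The slowest mode is damped only at a rate of the order of the spectral gap, so one might expect a ring to need far more communication than a complete graph. We show that it does not.

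The closest earlier work comes from clock synchronization. The linear part of the tracking dynamics has the form of the proportional-integral consensus controller of Carli, Chiuso, Schenato and Zampieri~\cite{ccsz}. Bolognani, Carli and Zampieri~\cite{bcz} studied this controller under pairwise gossip and found its stability range on the complete graph. With Lovisari~\cite{bclz}, they proved that the gains can be tuned to give mean-square stability under mild connectivity conditions, and computed admissible ranges in particular scenarios. Exact conditions for linear agents are also known when all links fail together, in which case the Laplacian modes decouple~\cite{xumoxie}. Instability under periodic modulation of the links is described in~\cite{baumann}. Effective resistances enter the analysis of accelerated gossip methods~\cite{even,dadao}; the sufficient condition of~\cite{dadao}, for a different algorithm, involves the maximal resistance divided by the spectral gap. We know of no earlier lower bound on the communication of the tracking dynamics that holds for all i.i.d.\ symmetric schedules, and of no exact threshold for pairwise gossip on general trees or edge-transitive graphs.

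In this paper we prove that the infimum of the mean number of active links compatible with mean-square consensus is
\[
\frac{\lambda}{2-\lambda}\,(N-1)
\]
on every connected network (Theorem~\ref{thm:main}). Both directions concern the nonlinear particle system, with an arbitrary objective. We use the classical reduction of mean-square stability to a loop gain~\cite{elia,bamieh}. The new observation is that, for tracking, the loop-gain condition is equivalent to the positivity of an explicit quadratic form (Theorem~\ref{thm:criterion}). Every test matrix then gives a necessary condition, and one particular test matrix makes the network drop out. The same matrix defines an energy whose expected change can be computed exactly. This gives the matching sufficient condition, together with two-sided bounds on the rate (Theorem~\ref{thm:rate}).

\paragraph{Organisation of the paper}
Section~\ref{sec:model} introduces the scheme and proves the criterion, the rate and the threshold. Section~\ref{sec:examples} treats pairwise gossip and independent link failures. Section~\ref{sec:as} proves a pathwise form of the instability.

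\subsection{Notation}
We follow~\cite{bfmr} where possible. Superscripts label agents or nodes, and $x^\ell_{k,s}$ is component $s$ of the vector $X^\ell_k$. We set $J=N^{-1}\mathbf 1\mathbf 1^\top$ and $\V=\mathbf 1^\perp\subset\R^N$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\rho(\cdot)$ is the spectral radius, and $\preceq$ is the semidefinite order. For a vector $y$, $\diam(y)=\max_iy_i-\min_iy_i$. Symmetric matrices carry the inner product $\tr(SS')$. The letter $\Lambda$ stands for finite constants that do not depend on the iteration and may change from line to line.

\section{Decentralized CBO with random links}\label{sec:model}

Let $\calG$ be a connected undirected graph on $N\geq2$ nodes, with set of links $\calE$. Self-loops are not counted as links. Node $i$ holds $M$ agents $X^\ell\in\R^d$, $\ell\in\calM_i$, and a tracking variable $Z^i\in\R^d$. The objective is accessed through a measurable real-valued oracle $\widehat f(x,\omega)$, about which we assume nothing else.

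\subsection{Discrete-time dynamics}
Given $\lambda\in(0,1)$ and $\sigma,\alpha>0$, we consider the scheme of~\cite{bfmr} with a mixing matrix that changes at each iteration:
\begin{equation}\label{eq:cbo}
\begin{aligned}
X^\ell_{k+1}&=X^\ell_k-\lambda(X^\ell_k-Z^i_k)+\sigma\sum_{s=1}^d(x^\ell_{k,s}-\widehat c^{\,i}_{k,s})\xi^\ell_{k,s}\mathbf e_s,\qquad \ell\in\calM_i,\\
Z^i_{k+1}&=\sum_{j=1}^N(W_k)_{ij}Z^j_k+\widehat C^i_{k+1}-\widehat C^i_k,\qquad Z^i_0=\widehat C^i_0.
\end{aligned}
\end{equation}
Here $\widehat C^i_k$ is the convex combination of $(X^\ell_k)_{\ell\in\calM_i}$ with weights proportional to $\exp(-\alpha\widehat f(X^\ell_k,\omega^\ell_k))$. A link $\{i,j\}$ is \emph{active} at iteration $k$ if $(W_k)_{ij}>0$. The following two assumptions are in force throughout.

\begin{assumption}\label{a:swarm}
\begin{enumerate}
\item The $X^\ell_0$ are i.i.d., with a law that has finite second moment and is not a point mass. The $\xi^\ell_{k,s}$ are standard Gaussian and the $\omega^\ell_k$ are identically distributed. All these variables are independent.
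\item The contraction condition of~\cite{bfmr} holds: $\vartheta:=1-\lambda+4\sigma(\log(\sqrt2M))^{1/2}<1$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{a:W}
\begin{enumerate}
\item The matrices $W_k$ are i.i.d.\ and independent of the variables in Assumption~\ref{a:swarm}. They are symmetric and doubly stochastic, and their off-diagonal entries vanish outside $\calE$.
\item The links that are active with positive probability connect all nodes.
\end{enumerate}
\end{assumption}

We call the law of $W_k$ a \emph{schedule}. Within one iteration, links and weights may be correlated in any way. With $\calE_k$ the set of active links, define
\[
m=\E|\calE_k|,\qquad D_k=\max_{\ell,\ell'}\|X^\ell_k-X^{\ell'}_k\|,
\]
where the maximum runs over all agents. We say that \emph{mean-square consensus} holds if $\E[D_k^2]\to0$.

For $e=\{i,j\}$ with $i<j$, let $b_e=(\mathbf e_i-\mathbf e_j)/\sqrt2\in\V$. Then
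\begin{equation}\label{eq:L}
L_k:=I-W_k=\sum_{e=\{i,j\}\in\calE_k}2(W_k)_{ij}\,b_eb_e^\top,\qquad 0\preceq L_k\preceq2I.
\end{equation}
From now on $L_k$ is regarded as an operator on $\V$. On $\V^2$ we define
\[
A_k=\begin{pmatrix}I-L_k&\lambda I\\-L_k&I\end{pmatrix}.
\]
We write $L,A$ for generic copies and $\bar L,\bar A$ for their means. By Assumption~\ref{a:W}, the eigenvalues of $\bar L$ satisfy $0<\mu_1\leq\dots\leq\mu_{N-1}\leq2$. On the symmetric operators of $\V^2$ we set
\[
\calT(\Sigma)=\E[A\Sigma A^\top],\qquad\varrho=\rho(\calT).
\]
We use the Perron--Frobenius theorem for cones~\cite[Chapter 1]{berman} in the following form. If a linear map $\calT'$ preserves the positive semidefinite cone, then $\rho(\calT')=\lim_k\|\calT'^k(I)\|^{1/k}$, and this number is an eigenvalue with a positive semidefinite eigenvector.

Fix a component $s$. Let $\mathcal X_k\in\R^{NM}$ and $\mathcal Z_k,\mathcal C_k\in\R^N$ collect that component of the agents, the tracking variables and the consensus points. Put
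\[
z_k=(I-J)\mathcal Z_k,\qquad h_k=\mathcal Z_k-\mathcal C_k,\qquad u_k=(z_k,h_k),\qquad\zeta_k=\mathcal C_{k+1}-\mathcal C_k-\lambda h_k.
\]
The next lemma builds on~\cite[Lemmas 2.6 and 2.7]{bfmr}. For the converse results we need one further fact: with positive probability, all local swarms almost collapse in the first step.

\begin{lemma}\label{lem:structure}
\begin{enumerate}
\item We have $u_k\in\V^2$ and $u_{k+1}=A_ku_k+\eta_k$, where $\eta_k=((I-J)\zeta_k,0)$.
\item There are nonnegative random variables $\Xi$ and $\Theta_k$ such that $\|\zeta_k\|$, and the diameter of component $s$ of each local swarm at time $k+1$, are at most $\Xi\Theta_k$. Moreover, $\E[\Theta_k^2]\leq\Lambda\vartheta^{2k}$ and $\E[\Xi^2]<\infty$. The variable $\Xi$ is independent of $(u_0,(\Theta_k)_k,(W_k)_k)$, and $\PP(\Xi\leq x)>0$ for all $x>0$.
\item We have
\[
\diam(\mathcal X_{k+1})\leq2\Xi\Theta_k+2\|u_{k+1}\|,\qquad\|u_k\|\leq\Lambda(D_k+D_{k+1}+\|\zeta_k\|).
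\]
\item For at least one component $s$, no proper $\bar A$-invariant subspace of $\V^2$ contains $u_0$ almost surely.
\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eq:cbo}, $h_0=0$, $h_{k+1}=h_k-L_kz_k$ and $\mathcal Z_{k+1}=W_k\mathcal Z_k+\lambda h_k+\zeta_k$. This gives (i).

For $\ell\in\calM_i$, the update of the agents can be written as
\begin{equation}\label{eq:shift}
x^\ell_{k+1,s}-\widehat c^{\,i}_{k,s}-\lambda h_{k,i}=(1-\lambda+\sigma\xi^\ell_{k,s})(x^\ell_{k,s}-\widehat c^{\,i}_{k,s}).
\end{equation}
Let $\Delta^i_k$ be the diameter of component $s$ of swarm $i$, and let $a^i_k=1-\lambda+2\sigma\max_{\ell\in\calM_i}|\xi^\ell_{k,s}|$. Taking convex combinations and differences in~\eqref{eq:shift} shows that $|\zeta_{k,i}|$ and $\Delta^i_{k+1}$ are at most $a^i_k\Delta^i_k$. For $k=0$ they are also at most $2\Xi\Delta^i_0$, where
\[
\Xi=\max_{1\leq\ell\leq NM}|1-\lambda+\sigma\xi^\ell_{0,s}|.
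\]
We may therefore take $\Theta_k=2\sum_i\Delta^i_0\prod_{t=1}^ka^i_t$. Jensen's inequality and $\E[e^{\xi^2/4}]=\sqrt2$ give $\E[\max_{\ell\in\calM_i}(\xi^\ell_{k,s})^2]\leq4\log(\sqrt2M)$. Hence $\E[(a^i_k)^2]\leq\vartheta^2$, and (ii) follows from the independence assumptions.

Let $c_k=z_k-h_k=(I-J)\mathcal C_k$. Each consensus point lies in the convex hull of its swarm, and $\diam(\mathcal C_k)\leq\sqrt2\|c_k\|\leq2\|u_k\|$. This gives the first bound in (iii). The second follows from $\|c_k\|\leq\sqrt N D_k$ and $\lambda h_k=c_{k+1}-c_k-(I-J)\zeta_k$.

For (iv), note that a whole swarm starts, with positive probability, in any given ball centred at a point of the support of the initial law. Thus $\widehat C^i_0$ is not almost surely constant. For some $s$ the entries of $\mathcal C_0$ are then i.i.d.\ with positive variance, so the support of $u_0=(z_0,0)$ spans $\V\times\{0\}$. Since $\bar A(z,0)=(z-\bar Lz,-\bar Lz)$ and $\bar L$ is invertible, the only invariant subspace containing $\V\times\{0\}$ is $\V^2$.
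\end{proof}

The term $\eta_k$ depends on the state and on the objective, so it could in principle act as a stabilizing feedback. The following lemma rules this out.

\begin{lemma}\label{lem:transfer}
\begin{enumerate}
\item If $\varrho<1$, then $\E[D_k^2]\leq\Lambda\bar\varrho^{\,k}$ for every $\bar\varrho>\max\{\varrho,\vartheta^2\}$, with $\Lambda$ depending on $\bar\varrho$. All agents and tracking variables converge almost surely to a common limit.
\item If $\varrho\geq1$, then $\limsup_k\varrho^{-k}\E[D_k^2]>0$.
\end{enumerate}
In particular, mean-square consensus holds if and only if $\varrho<1$.
\end{lemma}

\begin{proof}
Let $\Phi_{k,t}=A_{k-1}\cdots A_t$, with $\Phi_{k,k}=I$. Then
\begin{equation}\label{eq:duhamel}
u_k=\Phi_{k,0}u_0+\sum_{t<k}\Phi_{k,t+1}\eta_t .
\end{equation}
In each term the matrix is independent of the vector. For $r>\varrho$ and deterministic $v$,
\[
\E\|\Phi_{k,t}v\|^2=\tr\calT^{k-t}(vv^\top)\leq\Lambda r^{k-t}\|v\|^2.
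\]
Minkowski's inequality and Lemma~\ref{lem:structure}(ii) give $\E\|u_k\|^2\leq\Lambda\bar\varrho^{\,k}$. The bound on $D_k$ follows from Lemma~\ref{lem:structure}(iii), summed over the components. Taking $\bar\varrho<1$, we see that $u_k$ and the local diameters tend to zero almost surely. The mean of $\mathcal Z_k$ has increments $N^{-1}\mathbf 1^\top\zeta_k$, which are almost surely summable. This proves (i).

For (ii), choose $s$ as in Lemma~\ref{lem:structure}(iv). The adjoint of $\calT$ preserves the semidefinite cone, so $\E[A^\top QA]=\varrho Q$ for some nonzero $Q\succeq0$. If $Qv=0$, then $QAv=0$ almost surely, and hence $Q\bar Av=0$. Thus $\ker Q$ is a proper $\bar A$-invariant subspace, and $\E[u_0^\top Qu_0]>0$.

For $x>0$ define $y_k=\E[u_k^\top Qu_k\mid\Xi\leq x]^{1/2}$. The number $y_0>0$ does not depend on $x$. Under the conditioning, $A_k$ keeps its law and remains independent of $u_k$. The triangle inequality therefore gives
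\[
y_{k+1}\geq\sqrt\varrho\,y_k-\Lambda x\vartheta^k,\qquad\text{so}\qquad\varrho^{-k/2}y_k\geq y_0-\frac{\Lambda x}{1-\vartheta},
\]
with $\Lambda$ independent of $x$. Fixing $x$ small yields $\inf_k\varrho^{-k}\E\|u_k\|^2>0$. We conclude by Lemma~\ref{lem:structure}(iii), since $\E\|\zeta_k\|^2\to0$.
\end{proof}

\subsection{Consensus formation}
For $\mu,\nu\in(0,2]$ we define
\begin{equation}\label{eq:K}
\tau=\frac{\lambda}{2-\lambda},\qquad\phi(\mu)=\frac\tau\mu+\frac{1-\lambda}2,\qquad K(\mu,\nu)=\frac1{1-\lambda}\Big(\mu+\nu-\frac{4\tau}{\phi(\mu)+\phi(\nu)}\Big).
\end{equation}
Along an eigenvector of $\bar L$ with eigenvalue $\mu$, the matrix $\bar A$ acts as
\[
T_\mu=\begin{pmatrix}1-\mu&\lambda\\-\mu&1\end{pmatrix}.
\]
A fluctuation of $L$ displaces $z$ and $h$ by the same vector. Its effect on $z$ after $t$ steps is thus described by $g_t(\mu)$, the first entry of $T_\mu^t(1,1)^\top$. We first compute the overlap of two such responses.

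\begin{lemma}\label{lem:K}
For $\mu,\nu\in(0,2]$ we have $\rho(T_\mu)<1$, $\mu\phi(\mu)<1$, $K(\mu,\mu)=\mu/\phi(\mu)$, and
\[
\sum_{t\geq0}g_t(\mu)g_t(\nu)=\frac1{K(\mu,\nu)-\mu\nu}>0.
\]
\end{lemma}

\begin{proof}
The characteristic polynomial of $T_\mu$ is $(x-1)^2+\mu(x-1)+\lambda\mu$. It is positive at $x=\pm1$, and $\det T_\mu=1-(1-\lambda)\mu\in(-1,1)$. Hence $\rho(T_\mu)<1$. Since $\tau<\lambda$, we have $\mu\phi(\mu)\leq\tau+1-\lambda<1$. The formula for $K(\mu,\mu)$ follows from $\mu\phi(\mu)-\tau=(1-\lambda)\mu/2$. Using $4/(a+b)\leq1/a+1/b$, we get
\[
K(\mu,\nu)\geq\frac{K(\mu,\mu)+K(\nu,\nu)}2>\frac{\mu^2+\nu^2}2\geq\mu\nu.
\]

In the rest of this proof, let $(z_t,h_t)$ and $(z'_t,h'_t)$ be the orbits of $(1,1)$ under $T_\mu$ and $T_\nu$. The difference $c_t=z_t-h_t$ satisfies $c_0=0$ and $c_{t+1}=c_t+\lambda h_t=z_t-(1-\lambda)h_t$, and likewise for $c'_t$. Set
\[
g=\sum_tz_tz'_t,\qquad x=\sum_tz_th'_t,\qquad y=\sum_th_tz'_t,\qquad q=\sum_th_th'_t.
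\]
Summing the increments of $c_tc'_t$, $h_tc'_t$, $c_th'_t$ and $h_th'_t$ gives, in this order,
\[
x+y=(2-\lambda)q,\quad\lambda q=\mu(g-(1-\lambda)x),\quad\lambda q=\nu(g-(1-\lambda)y),\quad\mu x+\nu y-\mu\nu g=1.
\]
The first three equations imply $2g=(2-\lambda)(\phi(\mu)+\phi(\nu))q$. Adding the second and the third then gives
\[
(1-\lambda)(\mu x+\nu y)=(\mu+\nu)g-2\lambda q=(1-\lambda)K(\mu,\nu)g.
\]
The fourth equation becomes $(K(\mu,\nu)-\mu\nu)g=1$.
\end{proof}

The overlaps are positive even between modes that oscillate at different frequencies. This is what turns stability into a variational problem. We write $S_{ab}$ for the entries of $S$ in an orthonormal eigenbasis of $\bar L$.

\begin{theorem}\label{thm:criterion}
Mean-square consensus holds if and only if
\begin{equation}\label{eq:criterion}
\E[\tr(LSLS)]<\sum_{a,b=1}^{N-1}K(\mu_a,\mu_b)S_{ab}^2\qquad\text{for every nonzero symmetric }S\text{ on }\V.
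\end{equation}
\end{theorem}

\begin{proof}
Let $Fv=(v,v)$ and $P(z,h)=z$, so that $A=\bar A-F(L-\bar L)P$. For $\theta\in[0,1]$ define
\[
\calN(S)=\E[(L-\bar L)S(L-\bar L)],\qquad\calT_\theta(\Sigma)=\bar A\Sigma\bar A^\top+\theta F\calN(P\Sigma P^\top)F^\top.
\]
These maps preserve the semidefinite cone, and $\calT_1=\calT$. The number $\rho(\calT_\theta)$ is an eigenvalue of $\calT_\theta$, and it is continuous and nondecreasing in $\theta$. By Lemma~\ref{lem:K}, $\rho(\calT_0)=\rho(\bar A)^2<1$. Consequently, $\varrho<1$ if and only if $1$ is not an eigenvalue of any $\calT_\theta$.

Define
\[
\calR(Y)=P\big[(I-\calT_0)^{-1}(FYF^\top)\big]P^\top=\sum_{t\geq0}g_t(\bar L)\,Y\,g_t(\bar L).
\]
The equation $\calT_\theta(\Sigma)=\Sigma$ reads $\Sigma=\theta(I-\calT_0)^{-1}(F\calN(S)F^\top)$ with $S=P\Sigma P^\top$. It has a nonzero solution exactly when $S=\theta\calR\calN(S)$ has one. Thus
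\begin{equation}\label{eq:loop}
\varrho<1\quad\Longleftrightarrow\quad I-\theta\calR\calN\text{ is nonsingular for all }\theta\in[0,1].
\end{equation}

By Lemma~\ref{lem:K}, $\calR$ is invertible, and $\calR^{-1}$ multiplies $S_{ab}$ by $K(\mu_a,\mu_b)-\mu_a\mu_b>0$. So $\calR^{-1}$ is self-adjoint and positive definite. The map $\calN$ is self-adjoint because $L$ is symmetric. Hence $\calR^{-1}-\theta\calN$ is nonsingular for all $\theta\in[0,1]$ if and only if $\calR^{-1}-\calN$ is positive definite. This is~\eqref{eq:criterion}, since
\[
\tr(S\calN(S))=\E[\tr(LSLS)]-\sum_{a,b}\mu_a\mu_bS_{ab}^2.
\]
Lemma~\ref{lem:transfer} completes the proof.
\end{proof}

The test matrix that we shall use is
\begin{equation}\label{eq:Sstar}
S_*=\phi(\bar L)=\tau\bar L^{-1}+\frac{1-\lambda}2I.
\end{equation}
It also provides a Lyapunov function. Weighting the auxiliary variable by an inverse communication rate is familiar from randomized primal-dual methods~\cite{proxskip}. With the weight~\eqref{eq:Sstar}, one obtains an identity.

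\begin{lemma}\label{lem:energy}
For $u=(z,h)\in\V^2$ and $c=z-h$, let
\[
V(u)=\frac{\|c\|^2}{2-\lambda}+c^\top h+h^\top S_*h.
\]
Then $\E[V(Au)]=V(u)-z^\top\big(\bar L-\E[LS_*L]\big)z$.
\end{lemma}

\begin{proof}
Applying $A$ replaces $c$ by $c+\lambda h=z-(1-\lambda)h$, and $h$ by $h-Lz$. The expected increments of the three terms of $V$ are
\begin{align}
&2\tau z^\top h-\lambda\|h\|^2,\notag\\
&\lambda\|h\|^2-z^\top\bar Lz+(1-\lambda)h^\top\bar Lz,\label{eq:cross}\\
&-2\tau z^\top h-(1-\lambda)h^\top\bar Lz+z^\top\E[LS_*L]z.\notag
\end{align}
Adding them gives the claim.
\end{proof}

This energy dissipates only through $z$. To obtain a rate we add a small cross term, as in hypocoercivity~\cite{villani}.

\begin{theorem}\label{thm:rate}
Suppose that
\begin{equation}\label{eq:suff}
\E[LS_*L]\preceq(1-\delta)\bar L\qquad\text{for some }\delta\in(0,1).
\end{equation}
Then consensus holds in mean square and almost surely, and
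\[
\frac\delta6\,\frac{\lambda\mu_1}{2\lambda+\mu_1}\ \leq\ 1-\varrho\ \leq\ 6\,\frac{\lambda\mu_1}{2\lambda+\mu_1}.
\]
\end{theorem}

\begin{proof}
Set
\[
\kappa(\mu)=\frac{\lambda\mu}{2\lambda+\mu},\qquad\eps(\mu)=\frac{\delta\lambda}{2\lambda+\mu}\leq\min\Big\{\frac12,\frac\lambda\mu\Big\},\qquad\widetilde V(u)=V(u)-c^\top\eps(\bar L)h.
\]
In an eigenbasis of $\bar L$, the form $\widetilde V$ is a sum over modes. With $\eps=\eps(\mu)$, the contribution of a mode with eigenvalue $\mu$ is
\begin{align*}
\widetilde V_\mu&=\frac{c^2}{2-\lambda}+(1-\eps)ch+\phi(\mu)h^2\\
&=\frac{z^2}{2-\lambda}-(\tau+\eps)zh+\Big(\frac\tau\mu+\eps-\frac{\tau(1-\lambda)}2\Big)h^2.
\end{align*}
The first expression is positive definite, since $\phi(\mu)\geq\phi(2)>(2-\lambda)/4$. In the second, $\tau+\eps\leq\min\{3/2,3\lambda/\mu\}$, so
\[
(\tau+\eps)|zh|\leq2z^2+\frac{(\tau+\eps)^2}8h^2\leq2z^2+\frac\lambda\mu h^2.
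\]
It follows that $\widetilde V_\mu\leq3(z^2+\lambda h^2/\mu)$.

By Lemma~\ref{lem:energy} and~\eqref{eq:suff}, the expected increment of $V$ is at most $-\delta z^\top\bar Lz$. The computation~\eqref{eq:cross} involves only $\bar L$ and holds mode by mode. Hence $\E[\widetilde V(Au)]-\widetilde V(u)$ is at most the sum over modes of
\[
-\delta\mu z^2-\eps(\lambda h^2-\mu z^2-\mu|zh|)
\leq-\frac{\delta\mu}2z^2-\frac{\eps\lambda}2h^2
\leq-\frac{\delta\kappa(\mu)}2\Big(z^2+\frac\lambda\mu h^2\Big),
\]
where we used $\mu|zh|\leq\lambda h^2/2+\mu^2z^2/(2\lambda)$. Since $\kappa$ is increasing, we obtain
\[
\E[\widetilde V(Au)]\leq\big(1-\delta\kappa(\mu_1)/6\big)\widetilde V(u).
\]
This gives the lower bound on $1-\varrho$, and Lemma~\ref{lem:transfer} gives consensus.

For the upper bound, $\varrho\geq\rho(\calT_0)\geq\rho(T_{\mu_1})^2\geq\det T_{\mu_1}\geq1-\mu_1$. If $\mu_1\geq4\lambda$, the characteristic polynomial of $T_{\mu_1}$ is nonpositive at $1-2\lambda\geq0$, so $\varrho\geq(1-2\lambda)^2\geq1-4\lambda$. Therefore $1-\varrho\leq\min\{\mu_1,4\lambda\}\leq6\kappa(\mu_1)$.
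\end{proof}

\subsection{The communication threshold}
We are now in a position to answer the question of the introduction.

\begin{theorem}\label{thm:main}
Let $\calG$ be any connected network on $N$ nodes, and let Assumption~\ref{a:swarm} hold.
\begin{enumerate}
\item If a schedule satisfying Assumption~\ref{a:W} gives mean-square consensus, then
\begin{equation}\label{eq:lower}
m\ \geq\ \E[\rank L]\ >\ \frac{\lambda}{2-\lambda}(N-1)+\frac{1-\lambda}2\tr\bar L.
\end{equation}
\item For every $m$ with $\frac\lambda{2-\lambda}(N-1)<m\leq N-1$, there is a schedule on $\calG$, with independent links and $m$ active links on average, that gives consensus in mean square and almost surely.
\end{enumerate}
Hence the infimum of $m$ over all schedules that give mean-square consensus equals $\lambda(N-1)/(2-\lambda)$, and it is not attained.
\end{theorem}

\begin{proof}
The first inequality in~\eqref{eq:lower} follows from~\eqref{eq:L}. Let $Y=S_*^{1/2}LS_*^{1/2}$ and
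\[
t=\E[\tr Y]=\sum_a\mu_a\phi(\mu_a)=\tau(N-1)+\frac{1-\lambda}2\tr\bar L.
\]
Since $K(\mu,\mu)\phi(\mu)^2=\mu\phi(\mu)$, the criterion~\eqref{eq:criterion} with $S=S_*$ says that $\E[\tr Y^2]<t$. We apply the Cauchy--Schwarz inequality, first to the nonzero eigenvalues of $Y$ and then to the expectation:
\[
t^2\leq\E[\rank Y]\,\E[\tr Y^2]<t\,\E[\rank L].
\]
This proves (i).

For (ii), let $p=m/(N-1)\in(\tau,1]$. Choose a spanning tree of $\calG$. Activate each of its links independently with probability $p$ and weight $w=(1-\tau/p)/(2N)$, and complete the diagonal of $W_k$ so that the rows sum to one. Let $B:\R^{N-1}\to\V$ have the vectors $b_e$ of the tree as columns. It is invertible, and
\[
L=2wB\diag(\beta)B^\top,\qquad\bar L=2wpBB^\top,
\]
where $\beta$ is the vector of activation indicators. Thus $L\bar L^{-1}L=L/p$. Moreover, $L^2\preceq(\tr L)L\preceq2wNL$. We obtain
\[
\E[LS_*L]\preceq\Big(\frac\tau p+wN\Big)\bar L,
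\]
which is~\eqref{eq:suff} with $\delta=(1-\tau/p)/2$.
\end{proof}

\begin{remark}
The cost in Theorem~\ref{thm:main} comes from the randomness of the timing. Suppose instead that a fixed matrix $W$ is applied once every $n$ iterations, as in the experiments of~\cite{bfmr}. On a mode of $I-W$ with eigenvalue $\mu>0$, the period map has determinant $1-(1-\lambda)\mu$ and trace $2-\mu-(n-1)\lambda\mu$. It is stable exactly when $\mu(2+(n-2)\lambda)<4$. Small enough weights therefore stabilize any period, whereas no weights help an i.i.d.\ schedule below the threshold.
\end{remark}

\begin{remark}
A smaller budget can be accommodated by changing the scheme. Replace the drift in~\eqref{eq:cbo} by $-\lambda(X^\ell_k-\widehat C^i_k)+\lambda'(Z^i_k-\widehat C^i_k)$ with $\lambda'\in(0,1)$. In~\eqref{eq:shift}, only the coefficient of $h_{k,i}$ changes. All our results then hold with $\lambda'$ in place of $\lambda$, except that $\vartheta$ keeps its value. Theorem~\ref{thm:main} says how large $\lambda'$ can be for a given budget.
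\end{remark}

\section{Examples}\label{sec:examples}

For a link $e$ we put $R_e=b_e^\top\bar L^{-1}b_e$. This is the effective resistance between its endpoints when each link $\{i,j\}$ has conductance $2\E[(W_k)_{ij}]$. By~\eqref{eq:Sstar},
\begin{equation}\label{eq:bSb}
b_e^\top S_*b_e=\tau R_e+\frac{1-\lambda}2.
\end{equation}

\subsection{Pairwise gossip}
In the model of~\cite{boyd}, at most one link is active per iteration, and its two endpoints average their values. Thus $L=b_eb_e^\top$ with probability $p_e>0$, and $L=0$ with probability $1-m$, where $m=\sum_ep_e\leq1$. The conductances are the probabilities $p_e$.

\begin{corollary}\label{cor:gossip}
Consider pairwise gossip, and let $R_\lambda=(1+\lambda)(2-\lambda)/(2\lambda)$.
\begin{enumerate}
\item If $\max_eR_e<R_\lambda$, then~\eqref{eq:suff} holds with $\delta=\tau(R_\lambda-\max_eR_e)$. In particular, consensus holds on any network if $p_e\geq\lambda$ for all links.
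\item Mean-square consensus requires $m>(N-1)/R_\lambda$.
\item If $\calG$ is a tree or is edge-transitive, and the $p_e$ are equal, then mean-square consensus holds if and only if $m>(N-1)/R_\lambda$.
\end{enumerate}
\end{corollary}

\begin{proof}
By~\eqref{eq:bSb}, $\bar L-\E[LS_*L]=\tau\sum_ep_e(R_\lambda-R_e)b_eb_e^\top$. This gives the first claim in (i), and the second follows from $R_e\leq1/p_e$ and $R_\lambda>1/\lambda$. Part (ii) is~\eqref{eq:lower} with $\tr\bar L=m$. In (iii) all resistances coincide. Foster's identity $\sum_ep_eR_e=\tr(\bar L\bar L^{-1})=N-1$ shows that they equal $(N-1)/m$, so (i) and (ii) match.
\end{proof}

For $m=1$, the condition in (iii) becomes
\[
\lambda<\frac32-N+\frac12\sqrt{4N^2-12N+17}.
\]
For the linear recursion on the complete graph, this range goes back to~\cite{bcz}. The corollary shows that it is also the exact range for the path, the star, the ring and the hypercube, and that no network or sampling distribution has a larger one. On the ring the critical $\lambda$ is of order $N^{-1}$, although $\mu_1$ is of order $N^{-3}$.

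\subsection{Independent link failures}
Now let each link $e$ be active independently with probability $p_e$ and fixed weight $w_e$. The weight of an inactive link is returned to the diagonal. Then
\begin{equation}\label{eq:indep}
\calN(S)=\sum_e4w_e^2p_e(1-p_e)(b_e^\top Sb_e)\,b_eb_e^\top.
\end{equation}
Since $\E[LS_*L]=\bar LS_*\bar L+\calN(S_*)$, Theorem~\ref{thm:rate} applies on any network as soon as
\[
\tau+\frac{1-\lambda}2\|\bar L\|+\max_ew_e(1-p_e)(2\tau R_e+1-\lambda)<1.
\]
On symmetric networks we can give the exact condition.

\begin{corollary}\label{cor:links}
Let $\calG$ be edge-transitive, with $w_e=w$ and $p_e=p\in(0,1)$. Let $1=\gamma_1>\gamma_2\geq\dots\geq\gamma_N$ be the eigenvalues of the mixing matrix with all links active, and put $t_j=\tau+\frac{1-\lambda}2p(1-\gamma_j)$. Mean-square consensus holds if and only if
\begin{equation}\label{eq:links}
r(p):=\frac{1-p}{p|\calE|}\sum_{j=2}^N\frac{t_j}{1-t_j}<1.
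\end{equation}
\end{corollary}

\begin{proof}
Let $S=\calR(\bar L)$. By Lemma~\ref{lem:K}, $S$ is a function of $\bar L$, with eigenvalue $t_j/(\mu(1-t_j))>0$ on the mode $\mu=p(1-\gamma_j)$. By edge-transitivity, $b_e^\top Sb_e$ does not depend on $e$, so it equals $\tr(S\bar L)/(2wp|\calE|)$. Now~\eqref{eq:indep} gives $\calN(S)=r(p)\bar L$, that is, $\calR\calN(S)=r(p)S$. The map $\calR\calN$ preserves the semidefinite cone and $S$ is positive definite, so $r(p)$ is its spectral radius. The claim follows from~\eqref{eq:loop} and Lemma~\ref{lem:transfer}.
\end{proof}

Both $t_j/p$ and $(1-p)/(1-t_j)$ decrease in $p$, so there is a single critical probability. Table~\ref{tab} evaluates it for three of the mixing matrices used in~\cite{bfmr}. Their spectral gaps differ by a factor of about $250$, while the critical numbers of links differ by less than a third.

\begin{table}[ht]
\centering
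\begin{tabular}{lccc}
\toprule
Mixing matrix&Gap $1-\gamma_2$&Critical $p$&Critical $m=p|\calE|$\\
\midrule
Full, $w=1/N$&$1$&$0.00107$&$1.31$\\
Star, $w=1/N$&$0.02$&$0.0261$&$1.28$\\
Ring, $w=1/4$&$0.0039$&$0.0330$&$1.65$\\
\bottomrule
\end{tabular}
\caption{Rounded solutions of $r(p)=1$ for $N=50$ and $\lambda=0.05$. The universal threshold is $49/39\approx1.26$.}\label{tab}
\end{table}

\section{On almost sure consensus}\label{sec:as}

A second moment can diverge while almost every trajectory converges. We now show that sparse gossip also fails pathwise. In this section $\calE_k$ is a random matching with an arbitrary law, and matched nodes average their values:
\[
L_k=\sum_{e\in\calE_k}b_eb_e^\top.
\]
This includes pairwise gossip. Let $\pi_i$ be the probability that node $i$ is matched, and let
\[
\pi_*=\max_{\{i,j\}\in\calE}\min\{\pi_i,\pi_j\}\leq\max_i\pi_i.
\]

For $\lambda\in(0,1)$, the matrices $A_k$ take finitely many values and are invertible, since $\det A_k=\lambda^{|\calE_k|}$. Write $\Phi_k=A_{k-1}\cdots A_0$. The multiplicative ergodic theorem~\cite[Chapter 3]{arnold} provides constants $\chi=\chi_1\geq\dots\geq\chi_{2N-2}$ and a random basis $(v_j)$ of $\V^2$ such that, almost surely,
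\begin{equation}\label{eq:met}
\tfrac1k\log\|\Phi_k\|\to\chi,\qquad\tfrac1k\log\|\Phi_kv_j\|\to\chi_j,\qquad\tfrac1k\log|\det\Phi_k|\to\sum_j\chi_j.
\end{equation}
The function $\chi(\lambda)=\inf_kk^{-1}\E\log\|\Phi_k\|$ is Borel. We first check that a positive exponent is felt by the particle system.

\begin{lemma}\label{lem:astransfer}
If $\chi(\lambda)>0$, then $\limsup_kk^{-1}\log D_k\geq\chi(\lambda)$ with positive probability.
\end{lemma}

\begin{proof}
Let $\calU$ be the span of the $v_j$ with $\chi_j<\chi$, and let $r\geq1$ be its codimension. Consider the map $\V^2/\calU\to\V^2/\Phi_k\calU$ induced by $\Phi_k$. By~\eqref{eq:met}, its norm is at most $e^{k\chi+o(k)}$. Hadamard's inequality for the restriction of $\Phi_k$ to $\calU$ shows that the determinant of the induced map has modulus at least $e^{kr\chi-o(k)}$. Its least singular value is therefore $\varsigma_k=e^{k\chi+o(k)}$. In particular, $\calU$ consists exactly of the vectors that grow at a rate less than $\chi$.

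The deterministic vectors that belong to $\calU$ almost surely form a proper subspace. Since the $A_k$ are i.i.d., this subspace is invariant under every possible value of $A_0$, and hence under $\bar A$. Choose $s$ as in Lemma~\ref{lem:structure}(iv). As $u_0$ is independent of $\calU$, Fubini's theorem gives $\PP(u_0\notin\calU)>0$.

By~\eqref{eq:duhamel}, $u_k=\Phi_k(u_0+\sum_{t<k}\Phi_{t+1}^{-1}\eta_t)$. Passing to the quotient, we get
\[
\|u_k\|\geq\varsigma_k\Big(\dist(u_0,\calU)-\Xi\sum_{t\geq0}\frac{\Theta_t}{\varsigma_{t+1}}\Big).
\]
The series converges almost surely. The variable $\Xi$ is independent of the other quantities in the bracket and is arbitrarily small with positive probability. So the bracket is positive with positive probability. Since $\zeta_k\to0$ almost surely, Lemma~\ref{lem:structure}(iii) gives the claim.
\end{proof}

The entries of $A_k$ have both signs, so a lower bound on $\chi$ must exclude cancellations. In the spirit of Herman's subharmonicity method~\cite{herman}, we regard a minor of $\Phi_k$ as a polynomial in the parameter. We estimate it at $\lambda=-1$, where it dominates the determinant of a Gaussian covariance matrix.

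Enumerate the link activations at times $1,\dots,k-1$ as $a=1,\dots,n_k$, with nondecreasing times $t_a$ and vectors $b_a$. For each link, fix an endpoint $i$ with $\pi_i\leq\pi_*$. Let $\theta_a$ be the time elapsed at activation $a$ since that endpoint was last matched, with $\theta_a=t_a$ if it was not matched at times $1,\dots,t_a-1$.

\begin{lemma}\label{lem:det}
Let $q_k(\lambda)$ be the determinant of the lower right block of $\Phi_k$. Then $q_k$ is a real polynomial of degree at most $n_k$, and
\[
q_k(-1)\geq\prod_{a=1}^{n_k}\frac{\theta_a}2.
\]
\end{lemma}

\begin{proof}
Let $(z_t,h_t)=\Phi_t(0,v)$ and $y_a=b_a^\top z_{t_a}$. The links active at time $0$ have no effect, since $z_0=0$. By induction,
\[
h_t=v-\sum_{t_a<t}y_ab_a,\qquad z_t=\lambda tv-\sum_{t_a<t}\big(1+\lambda(t-1-t_a)\big)y_ab_a.
\]
Let $B$ have columns $b_a$, and let $G$ be the strictly lower triangular matrix with entries
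\[
G_{aa'}=\mathbf 1_{\{t_{a'}<t_a\}}\big(1+\lambda(t_a-1-t_{a'})\big)b_a^\top b_{a'}.
\]
Then $(I+G)y=\lambda\diag(t_a)B^\top v$ and $h_k=v-By$. Sylvester's determinant identity and $\det(I+G)=1$ give
\begin{align*}
q_k(\lambda)&=\det\big(I+G-\lambda\diag(t_a)B^\top B\big)\\
&=\det\Big[\mathbf 1_{\{a=a'\}}+b_a^\top b_{a'}\big((1-\lambda)\mathbf 1_{\{t_{a'}<t_a\}}-\lambda\min\{t_a,t_{a'}\}\big)\Big]_{a,a'}.
\end{align*}
This proves the bound on the degree.

Simultaneously active links are disjoint, so their vectors are orthonormal. At $\lambda=-1$, the symmetric part of the last matrix is therefore
\[
\Gamma_{aa'}=b_a^\top b_{a'}\big(1+\min\{t_a,t_{a'}\}\big).
\]
This is the covariance matrix of the variables $Y_a=b_a^\top\mathsf B(1+t_a)$, where $\mathsf B$ is a standard Brownian motion in $\R^N$. Let $i$ be the chosen endpoint for activation $a$. Then $Y_a$ contains the summand
\[
\pm\frac{\mathsf B_i(1+t_a)-\mathsf B_i(1+t_a-\theta_a)}{\sqrt2},
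\]
which is independent of the rest of $Y_a$ together with $Y_1,\dots,Y_{a-1}$. Thus the conditional variance of $Y_a$ given its predecessors is at least $\theta_a/2$. It follows that $\Gamma$ is positive definite and $\det\Gamma\geq\prod_a\theta_a/2$.

Finally, $\det(\Gamma+H)\geq\det\Gamma$ for every real skew-symmetric $H$. This is the Ostrowski--Taussky inequality; it holds because the nonzero eigenvalues of $\Gamma^{-1/2}H\Gamma^{-1/2}$ come in conjugate imaginary pairs.
\end{proof}

To return to admissible values of $\lambda$ we use the Remez inequality~\cite[Section 5.1]{borwein}. If $q$ is a real polynomial of degree at most $n$, and $E\subset[-1,1]$ has Lebesgue measure $|E|>0$, then
\begin{equation}\label{eq:remez}
\max_{[-1,1]}|q|\leq(8/|E|)^n\sup_E|q|.
\end{equation}

\begin{theorem}\label{thm:as}
For averaging along random matchings, the set $\calS=\{\lambda\in(0,1):\chi(\lambda)\leq0\}$, which depends only on the schedule, satisfies
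\[
|\calS|\leq16\,\mathrm e\,\pi_*<44\,\pi_*.
\]
For every $\lambda\in(0,1)\setminus\calS$, every oracle, and all swarm parameters satisfying Assumption~\ref{a:swarm}, we have $\limsup_kk^{-1}\log D_k>0$ with positive probability.
\end{theorem}

\begin{proof}
The second statement is Lemma~\ref{lem:astransfer}. For the first, extend the i.i.d.\ schedule to negative times. The time $\theta$ since node $i$ was last matched is then geometric with parameter $\pi_i$, and it is independent of the current matching. If $\pi_i\leq\pi_*$, then $\PP(\pi_*\theta\leq x)\leq x$ for $x>0$, so
\[
\E[\log(\pi_*\theta)]\geq\int_0^1\log x\,dx=-1.
\]
These stationary waiting times differ from the $\theta_a$ for at most $N$ activations. By Birkhoff's theorem and Lemma~\ref{lem:det}, almost surely
\begin{equation}\label{eq:growth}
\frac{n_k}k\to m,\qquad\liminf_k\frac1k\log q_k(-1)\geq m\log\frac1{2\mathrm e\pi_*}.
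\end{equation}

Assume $|\calS|>0$. By Fubini's theorem we can fix a realization of the schedule for which~\eqref{eq:growth} holds and $k^{-1}\log\|\Phi_k\|\to\chi(\lambda)$ for almost every $\lambda$. Given $\eps>0$, the sets
\[
E_k=\{\lambda\in\calS:\|\Phi_k\|\leq\exp(\eps k)\}
\]
then satisfy $|E_k|\to|\calS|$. On $E_k$ we have $|q_k|\leq\exp(\eps kN)$. Inequality~\eqref{eq:remez} gives, for large $k$,
\[
\log q_k(-1)\leq n_k\log\frac8{|E_k|}+\eps kN.
\]
Divide by $k$, let $k\to\infty$, and then let $\eps\to0$. Since $m>0$, we obtain $1/(2\mathrm e\pi_*)\leq8/|\calS|$.
\end{proof}

\begin{remark}
The bound has the right order. For uniform pairwise gossip on an edge-transitive graph, every link has an endpoint of minimal degree, so $\pi_*\leq2m/N$. By Corollary~\ref{cor:gossip}, almost sure consensus holds for every $\lambda<m/(N-1)$. By Theorem~\ref{thm:as}, it fails outside a set of drift parameters of measure at most $88m/N$. In this sense, of the order of $\lambda N$ exchanges per iteration are needed pathwise as well. We do not determine the sharp constant, and we do not exclude exceptional large values of $\lambda$ in $\calS$.
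\end{remark}

\section{Concluding Remarks}
With i.i.d.\ symmetric mixing, decentralized CBO has a communication threshold of $\lambda(N-1)/(2-\lambda)$ links per iteration, which is the same on all connected networks. For a given schedule, mean-square consensus is decided by the quadratic form~\eqref{eq:criterion}. Effective resistances give sufficient conditions that are sharp for uniform gossip on trees and edge-transitive graphs, and the spectral gap then enters through the rate.

Our results concern the formation of consensus, and make no claim on the distance of the limit from the minimizer. They assume the local contraction condition of~\cite{bfmr} and a common iteration counter without delays. Symmetry of the mixing matrices is used in an essential way in Theorem~\ref{thm:criterion}, and we do not know whether directed communication can beat the threshold. The exact almost sure threshold also remains open.

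\section{AI Methodology}
The question, the proofs and the text were produced by an AI system. No simulations were run. The entries of Table~\ref{tab} are evaluations of~\eqref{eq:links}.

\end{document}
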